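# Sharp Boundedness Thresholds for Least Trimmed Squares with Categorical Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Trimmed Squares (LTS) fits a linear model to the $h$ observations out of $n$ that can be fitted best. We ask how small an initial $h$ can be if a chosen sub-coefficient is to remain bounded in probability, uniformly up to the number of good observations. Existing guarantees require $h$ to exceed a hyperplane count, which is large when dummies are unbalanced. We replace this requirement by a weaker comparison of two trimmed losses. When the good observations have a limit law, the comparison is also necessary in the worst case, apart from ties. This holds for the full coefficient vector and, if outliers are unrestricted, for every sub-coefficient. In models with an intercept and i.i.d. unimodal good errors that have finite variance and are independent of the regressors, we obtain an explicit threshold. If, in addition, the outlier errors diverge and the outliers have the same regressor distribution as the good observations, the initial choice $n/2$ tolerates a share $1/3$ of outliers in every identified design. This share cannot be raised.

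## 1 Introduction

Regressions in applied work often contain dummies for rare categories, and they are often estimated on data that contain outliers. The Least Trimmed Squares (LTS) estimator of Rousseeuw (1984) deals with outliers by retaining only $h$ of the $n$ observations. Rare categories make the choice of $h$ delicate. Most regressors then lie on one hyperplane, and a coefficient can diverge without changing the fit on that hyperplane.

The existing theory handles this by counting. Breakdown points are governed by the largest number of regressors on a hyperplane (Müller, 1995; Mili and Coakley, 1996). Berenguer-Rico and Nielsen (2025) prove boundedness in probability by counting regressors in thin strips. Hao and Nielsen (2026), henceforth HN, make this uniform in $h$, extend it to sub-coefficients, and lower the count when the outlier errors diverge. Their conditions ensure that a divergent fit has fewer than $h$ bounded residuals. They observe in simulations that this is not necessary.

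A divergent fit with $h$ bounded residuals does no harm unless it also minimises the loss. Theorem 1 turns this observation into a boundedness result. It contains Theorem 3 of HN and dispenses with their assumption excluding exact fits. Theorem 2 is a converse for good observations with a limit law. It covers the full coefficient vector, and all sub-coefficients when the outliers are unrestricted.

The gain is explicit for i.i.d. unimodal good errors with finite variance that are independent of the regressors, in a model with an intercept. Let $\lambda_\circ$ be the share of good observations. Consider a hyperplane that holds a fraction $\pi$ of them, and let $\omega$ be the share of the sample made up of outliers off the hyperplane. The counting condition is $h/n>\lambda_\circ\pi+\omega$. For diverging outliers, Theorem 3 only needs

$$
\frac hn>\min\Big\{\lambda_\circ\pi+\omega,\ \frac{\omega}{1-\pi^{2/3}}\Big\},
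$$

and uniform errors show that this bound is sharp. Theorem 4 gives the same improvement of Theorem 2 in HN, with arbitrary outliers and $o(n)$ regressors.

As an example, take an intercept and a dummy that equals one for 5% of the observations. Let 10% of the observations be large outliers, placed at random. HN give boundedness for $0.86<h/n\le0.9$. With errors as above, we obtain it for $0.15\le h/n\le0.9$, and this range remains valid however rare the category is.

The idea of comparing a fit that passes through the outliers with one that ignores them comes from maximum bias theory, where the contamination is unrestricted (Martin et al., 1989; Berrendero and Zamar, 2001). Thresholds that depend on the distribution of the good errors are known for redescending M-estimators of location (Huber, 1984; Klooster and Nielsen, 2025). We carry out the comparison hyperplane by hyperplane in the framework of HN, and solve it for unimodal errors.

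Section 2 defines the estimator. Section 3 states the boundedness results, and Section 4 applies them to the choice of an initial $h$. Section 5 revisits the numerical examples of HN, and Section 6 concludes. Proofs are in the appendix.

## 2 LTS estimator and the initial h

### 2.1 LTS estimator

Let $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, with $x_i\in\mathbb R^p$. The variables may depend on $n$. At the coefficient $\beta+d$, the LTS objective is

$$
L_h(d)=n^{-1}\min_{\zeta:|\zeta|=h}\sum_{i\in\zeta}(\varepsilon_i-x_i'd)^2 .
$$

Its set of minimisers $\mathcal D_h$ is non-empty, since $L_h$ is a minimum of finitely many least squares objectives. The LTS estimators are the vectors $\beta+d$ with $d\in\mathcal D_h$.

### 2.2 Uniformity from an initial h

The good observations are indexed by a deterministic set $\zeta_\circ$ of size $h_\circ=\lfloor\lambda_\circ n\rfloor$, where $1/2<\lambda_\circ\le1$. The share of outliers is $\alpha=1-\lambda_\circ$. As $h_\circ$ is unknown, methods such as the forward search (Atkinson and Riani, 2000) start from some $\underline h=\lfloor\underline\lambda n\rfloor$ and work upwards. Throughout, $0<\underline\lambda\le\lambda_\circ$.

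The parameter of interest is $R'\beta$, where $R$ is a $p\times s$ matrix with $R'R=I_s$. We study

$$
\Delta_n^R=\max_{\underline h\le h\le h_\circ}\ \sup_{d\in\mathcal D_h}|R'd| .
$$

Here $\Delta_n^R=O_p(1)$ means $\lim_{B\to\infty}\limsup_nP(\Delta^R_n>B)=0$. The directions that move the parameter of interest form the set $\mathcal H_R=\{\delta:R'\delta\ne0\}$. We write $\delta^\perp=\{x:x'\delta=0\}$.

## 3 LTS boundedness

### 3.1 Data generating processes

Except in Section 3.5, $p$ is fixed. We metrise weak convergence by $\rho(G,G')=\inf \mathsf E\min(|Z-Z'|,1)$, where the infimum is over couplings of $Z\sim G$ and $Z'\sim G'$.

A group of regressors *stabilises* at a law $P$ if its empirical law converges to $P$ in probability, both weakly and uniformly over the sets $\{x:|x'd|\le a\}\setminus S$. Here $d\in\mathbb R^p$, $a\ge0$, and $S$ is a linear subspace or empty. These sets form a Vapnik–Chervonenkis (VC) class, so i.i.d. regressors stabilise. Let $\hat G_n$ be the empirical law of the good pairs $(x_i,\varepsilon_i)$.

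**Assumption 1.** *(i) $h_\circ^{-1}\sum_{i\in\zeta_\circ}\varepsilon_i^2=O_p(1)$.*

*(ii) The good regressors stabilise at $P_{good}$.*

*(iii) $\rho(\hat G_n,\mathcal G)\to0$ in probability, where $\mathcal G$ is a weakly closed set of laws of $(x,e)$ with $x$-marginal $P_{good}$.*

The set $\mathcal G$ records what is known about the good errors. For i.i.d. pairs it can be a singleton. If nothing is known, take the set $\mathcal G_{all}$ of all laws with $x$-marginal $P_{good}$. Then (iii) follows from (ii): couple the empirical regressor with a draw from $P_{good}$ and keep the error attached.

Write $p_{good,\delta}=P_{good}(\delta^\perp)$ and $p_{out,\delta}=P_{out}(\delta^\perp)$.

**Assumption 2.** *One of the following applies.*

*(A) The outliers are arbitrary. Set $\omega_\delta=\alpha$.*

*(B) The outlying regressors stabilise at $P_{out}$, and $\min_{j\notin\zeta_\circ}|\varepsilon_j|\to\infty$ in probability. Set $\omega_\delta=\alpha(1-p_{out,\delta})$.*

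In this notation, Assumptions 5 and 8 of HN are the two cases of the *counting condition*

$$
\underline\lambda>\sup_{\delta\in\mathcal H_R}(\lambda_\circ p_{good,\delta}+\omega_\delta). \tag{1}
$$

### 3.2 A loss condition for boundedness

For a law $G$, a subspace $S$, a vector $d$ and a real number $m$, define

$$
V_G(S,d,m)=\inf\Big\{\lambda_\circ\!\int w\,(e-x'd)^2\,dG:\ 0\le w(x,e)\le\mathbb I\{x\in S\},\ \lambda_\circ\!\int w\,dG\ge m\Big\},
$$

with $\inf\varnothing=\infty$, and let $V_G(S,m)=\inf_dV_G(S,d,m)$. This is the least loss incurred in retaining a share $m$ of the sample from among the good observations in $S$. It is non-decreasing in $m$ and non-increasing in $S$. The *nominal loss* and the *escape loss* are

$$
N_G(\lambda)=V_G(\mathbb R^p,\lambda),\qquad E_G(\delta,\lambda)=V_G(\delta^\perp,\lambda-\omega_\delta).
$$

A fit that escapes in direction $\delta$ may pass exactly through outliers making up a share $\omega_\delta$ of the sample. It must find its other observations among the good ones on $\delta^\perp$.

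**Theorem 1.** *Suppose Assumptions 1, 2 hold, and that*

$$
E_G(\delta,\lambda)>N_G(\lambda) \tag{2}
$$

*for all $\delta\in\mathcal H_R$, all $\lambda\in[\underline\lambda,\lambda_\circ]$ and all $G\in\mathcal G$ with $\int e^2dG<\infty$. Then $\Delta_n^R=O_p(1)$.*

No uniform margin is needed in (2). Under (1) the escape loss is infinite, so (2) holds with $\mathcal G=\mathcal G_{all}$. This recovers Theorem 3 of HN, without their Assumption 7(ii) on exact fits.

### 3.3 Necessity

Reversing the inequality leads to divergence for suitable outliers.

**Theorem 2.** *Suppose Assumption 1 holds with $\mathcal G=\{G\}$. Let the outlying regressors stabilise at $P_{out}$, and define $\omega_\delta$ as in (B). Suppose $E_G(\delta,\lambda)<N_G(\lambda)$ for some $\delta\in\mathcal H_R$ and $\lambda\in(\underline\lambda,\lambda_\circ]$. Suppose also that either*

*(a) $R=I$, or*

*(b) $p_{out,\gamma}=0$ for all $\gamma\in\mathcal H_R$.*

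*Then there are outlier errors satisfying (B) such that, for every $\lambda'<\lambda$ close enough to $\lambda$,*

$$
\inf\{|R'd|:d\in\mathcal D_{\lfloor\lambda'n\rfloor}\}\to\infty\quad\text{in probability.}
$$

*In particular, $\Delta_n^R\to\infty$ in probability.*

Under (A), the outlying regressors other than the intercept may be independent normal. Then (b) holds and $\omega_\delta=\alpha$. Thus, for arbitrary outliers and a singleton $\mathcal G$, condition (2) is exact for every $R$, apart from ties.

Any gain over counting has to come from information on the good errors, as the next example shows.

**Example 3.1** (Unrestricted heteroskedasticity). Let $R=I$. Suppose some $\delta\ne0$ has $\pi=p_{good,\delta}<1$, $\omega_\delta>0$ and $\underline\lambda<\min(\lambda_\circ,\lambda_\circ\pi+\omega_\delta)$. Pick $\lambda$ strictly between $\max(\underline\lambda,\lambda_\circ\pi)$ and this minimum. Let the good errors be normal with mean zero, with variance $\tau^2$ on $\delta^\perp$ and variance one elsewhere. Then $E_G(\delta,\lambda)\le\tau^2$. The nominal fit must retain a mass $m=\lambda-\lambda_\circ\pi$ off $\delta^\perp$, where residuals have density below $1/2$. Hence $N_G(\lambda)\ge m^3/8$, and Theorem 2 applies for small $\tau$.

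### 3.4 Unimodal good errors

**Assumption 3.** *The good errors are i.i.d. with a fixed law $F$ and are independent of the good regressors. The law $F$ has finite variance and a unimodal density $f$. Either the model has an intercept or $F$ is symmetric about zero.*

The losses now depend on $F$ only through

$$
T(u)=\inf\Big\{\int w(e)(e-a)^2dF:\ a\in\mathbb R,\ 0\le w\le1,\ \int w\,dF\ge u\Big\}.
$$

Note that $T(u)=0$ for $u\le0$ and $T(u)=\infty$ for $u>1$. For $0\le\pi<1$ and $\omega\ge0$, put

$$
D(\lambda)=\pi\,T\Big(\frac{\lambda-\omega}{\lambda_\circ\pi}\Big)-T\Big(\frac\lambda{\lambda_\circ}\Big),\qquad 0<\lambda\le\lambda_\circ .
$$

When $\pi=0$, the first term is read as $0$ for $\lambda\le\omega$ and as $\infty$ otherwise.

**Proposition 3.1.** *Let $F$ have finite variance and a unimodal density. There is a unique $\Lambda=\Lambda_F(\pi,\omega)\in[0,\lambda_\circ]$ such that $D<0$ on $(0,\Lambda)$ and $D>0$ on $(\Lambda,\lambda_\circ]$. It satisfies*

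$$
\Lambda_F(\pi,\omega)\le\min\Big\{\lambda_\circ,\ \lambda_\circ\pi+\omega,\ \frac\omega{1-\pi^{2/3}}\Big\}, \tag{3}
$$

*with equality when $F$ is uniform.*

**Theorem 3.** *Suppose Assumptions 1(ii), 3 hold and $p_{good,\delta}<1$ for all $\delta\in\mathcal H_R$. Write $\Lambda_\delta=\Lambda_F(p_{good,\delta},\omega_\delta)$.*

*(i) Under Assumption 2, if $\underline\lambda>\Lambda_\delta$ for every $\delta\in\mathcal H_R$, then $\Delta_n^R=O_p(1)$.*

*(ii) Let the outlying regressors stabilise at $P_{out}$, define $\omega_\delta$ as in (B), and suppose $\underline\lambda<\Lambda_\delta$ for some $\delta\in\mathcal H_R$. Suppose that (a) or (b) of Theorem 2 holds, or that (c) $P_{out}=P_{good}$. Then there are outlier errors satisfying (B) for which $\Delta_n^R\to\infty$ in probability.*

*(iii) Suppose the condition in (i) holds with $R=I$ under (B), and that $f$ is not equal to a positive constant on any interval. Then the LTS estimators of all coefficients other than the intercept are consistent, uniformly over $\underline h\le h\le h_\circ$ and over all minimisers. If $F$ is symmetric about zero, then $\Delta_n^I=o_p(1)$.*

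### 3.5 General regressors

Under Assumption 3, the regressors need not stabilise and their number may grow. Following HN, define the strip function

$$
\Pi_n(a)=\sup_{\delta\in\mathcal H_R}h_\circ^{-1}\sum_{i\in\zeta_\circ}\mathbb I\{|x_i'\delta|\le a|R'\delta|\}.
$$

**Theorem 4.** *Let $p$ and $R$ depend on $n$, with $p=o(n)$, and let the outliers be arbitrary. Suppose Assumption 3 holds and that, for some $0<\pi<1$,*

$$
\lim_{a\downarrow0}\limsup_{n\to\infty}P\{\Pi_n(a)>\pi\}=0 .
$$

*If $\underline\lambda>\Lambda_F(\pi,\alpha)$, then $\Delta_n^R=O_p(1)$.*

Theorem 2 of HN does not use Assumption 3, but it requires $\underline\lambda>\lambda_\circ\pi+\alpha$. For $\pi=0.9$ and $\alpha=0.02$, that bound is $0.902$, while (3) gives $0.295$.

## 4 Choosing an initial h

### 4.1 A choice that does not depend on the design

Suppose that outliers are over-represented off any hyperplane by at most a factor $\kappa\ge1$:

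$$
1-p_{out,\delta}\le\kappa(1-p_{good,\delta})\qquad\text{for all }\delta\in\mathcal H_R. \tag{4}
$$

This holds if $P_{out}\le\kappa P_{good}$. Outliers placed at random have $\kappa=1$.

**Corollary 1.** *Suppose Assumptions 1(ii), 2(B), 3 and condition (4) hold, and $p_{good,\delta}<1$ on $\mathcal H_R$. If $\underline\lambda\ge3\kappa\alpha/2$, then $\Delta_n^R=O_p(1)$. Conversely, if $\underline\lambda<\min(\lambda_\circ,3\kappa\alpha/2)$, there is a model with an intercept and one dummy that satisfies these assumptions with $R=I$ and has $\Delta^I_n\to\infty$ in probability.*

Since we also need $\underline\lambda\le\lambda_\circ$, a fixed $\underline\lambda$ covers every outlier share up to

$$
\min\{2\underline\lambda/(3\kappa),\ 1-\underline\lambda\}
$$

in all these designs, and no longer range. For $\kappa=1$, the customary $\underline\lambda=1/2$ covers shares up to $1/3$. The best fixed choice is $\underline\lambda=3/5$, which covers shares up to $2/5$. No search for large hyperplanes is required.

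### 4.2 A data-driven choice for arbitrary outliers

Choose a bound $0<\bar\alpha<1/2$ on the share of outliers and a margin $\eta>0$. With $1/0=\infty$, compute

$$
\hat p=\max_{\delta\in\mathcal H_R}\frac1n\sum_{i=1}^n\mathbb I\{x_i'\delta=0\},\qquad 
\hat\pi=\min\Big(1,\frac{\hat p}{1-\bar\alpha}\Big),\qquad
\hat\lambda=\min\Big\{\hat p+\bar\alpha,\ \frac{\bar\alpha}{1-\hat\pi^{2/3}}\Big\}+\eta .
$$

The term $\hat p+\bar\alpha$ is the bound in Algorithm 1 of HN when the outliers are unrestricted.

**Corollary 2.** *Suppose Assumptions 1(ii), 3 hold, $p_{good,\delta}<1$ on $\mathcal H_R$, and $\alpha\le\bar\alpha$. For arbitrary outliers, the supremum of $|R'd|$ over $d\in\mathcal D_h$ and $\lfloor\hat\lambda n\rfloor\le h\le h_\circ$ is $O_p(1)$. The supremum is read as zero if this range is empty.*

## 5 Numerical illustrations

The first five simulation designs of HN have $\lambda_\circ=0.8$, an intercept, a dummy $z$, a continuous regressor, normal good errors and diverging outlier errors. Table 1 evaluates the bounds for $R=I$. Only the hyperplanes $z=0$ and $z=1$ have positive probability.

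**Table 1: Lower bounds for $\underline\lambda$ in the designs of HN**

| Design | $P_{good}(z=1)$ | $P_{out}(z=1)$ | Counting bound (1) | Bound (3) |
|---|---|---|---|---|
| 1 | 0.700 | 0.70 | 0.620 | 0.284 |
| 2 | 0.625 | 1.00 | 0.500 | 0.417 |
| 3 | 0.875 | 0.00 | no valid choice | no valid choice |
| 4 | 0.650 | 0.00 | 0.720 | 0.720 |
| 5 | 0.520 | 0.52 | 0.512 | 0.272 |

In design 1, HN report convergence at $h/n=0.6$, which is outside the range of their theory. Theorem 3(iii) proves consistency there.

For standard normal errors, $T(u)=u-2c\varphi(c)$ with $c=\Phi^{-1}\{(1+u)/2\}$. In design 4 this gives an exact threshold of $0.70$ to two decimals. The mean squared errors reported by HN grow at $0.6$, become small at $0.75$, and are intermediate at $0.7$.

In the twins data of Bonjour et al. (2003), $n=183$. When the self-employment coefficient is not of interest, the largest relevant hyperplane found by HN holds 151 observations, and their index plot suggests at most seven outliers. With $\bar\alpha=7/183$ and $\eta$ near zero, counting gives $\underline h=158$, while Section 4.2 gives about 72. With $\bar\alpha=15/183$ the two rules agree. These figures rest on Assumption 3 and on an asymptotic approximation.

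## 6 Conclusion

Boundedness of LTS can be decided by comparing losses, and hyperplane counting is the special case where the escape loss is infinite. Under Assumption 3 the comparison can allow a much smaller initial $h$. If the outliers are also large and satisfy (4), one initial value serves all identified designs.

The gain concerns $h<h_\circ$, since (2) reduces to counting at $\lambda=\lambda_\circ$. We have not settled ties in (2). For sub-coefficients, necessity is proved only in cases (b) and (c).

# Appendix

## A Proofs

### A.1 Preliminary results

Let $\psi_t(r)=(t-r^2)_+$ for $t\ge0$.

We use the following standard bound. If $Z_1,\dots,Z_k$ are independent and $\mathcal C$ has VC dimension $v$, then

$$
\mathsf E\sup_{C\in\mathcal C}\Big|\sum_{i\le k}\big[\mathbb I\{Z_i\in C\}-P(Z_i\in C)\big]\Big|\le K_0\sqrt{vk} \tag{5}
$$

for a universal constant $K_0$. See Vershynin (2018, Theorem 8.3.23), whose proof by symmetrisation and chaining does not need identical distributions. Slabs in $\mathbb R^q$ are intersections of two half-spaces, so they have VC dimension $O(q)$.

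The first lemma is the familiar dual formula for a tail expectation (Rockafellar and Uryasev, 2000).

**Lemma A.1.** *For a finite measure $\mu$, a measurable $g$ with values in $[0,\infty)$, and a real $m$,*

$$
\inf\Big\{\int wg\,d\mu:0\le w\le1,\ \int w\,d\mu\ge m\Big\}=\sup_{t\ge0}\Big\{tm-\int(t-g)_+d\mu\Big\}.
$$

*The infimum is attained if $m$ is at most the total mass of $\mu$.*

*Proof.* The bound $wg\ge tw-(t-g)_+$ gives "$\ge$". Both sides are zero if $m\le0$, and both are infinite if $m$ exceeds the total mass. If $m$ equals the total mass, the right side is $\sup_t\int\min(g,t)\,d\mu=\int g\,d\mu$. Otherwise choose $t$ with $\mu(g<t)\le m\le\mu(g\le t)$. Let $w$ be one on $\{g<t\}$, zero on $\{g>t\}$, and such that $\int w\,d\mu=m$. This gives equality. □

In particular,

$$
V_G(S,d,m)=\sup_{t\ge0}\Big\{tm-\lambda_\circ\int_{x\in S}\psi_t(e-x'd)\,dG\Big\}, \tag{6}
$$

$$
L_h(d)\ge th/n-n^{-1}\sum_{i=1}^n\psi_t(\varepsilon_i-x_i'd)\qquad\text{for all }t\ge0. \tag{7}
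$$

**Lemma A.2.** *Every sequence $d_n$ in $\mathbb R^p$ has a subsequence for which there are a subspace $S$ and a vector $b$ with $\mathrm{proj}_S(d_n)\to b$ and $|x'd_n|\to\infty$ for all $x\notin S$. We call $(S,b)$ its limit. If $|R'd_n|\to\infty$, then for any law $P$ there is a $\delta\in\mathcal H_R$ with $S\subseteq\delta^\perp$ and $P(\delta^\perp)=P(S)$.*

*Proof.* For each subsequence, the vectors $x$ with $x'd_n$ bounded form a subspace. Choose a subsequence for which this subspace $S$ has maximal dimension. If $|x'd_n|\not\to\infty$ for some $x\notin S$, a further subsequence would have a larger subspace, which is impossible. The projections on $S$ are bounded, so they converge along a further subsequence.

If $|R'd_n|\to\infty$, some column of $R$ lies outside $S$. Draw $\delta$ from the standard normal law on $S^\perp$. For each $x\notin S$, we have $x'\delta\ne0$ almost surely. Hence $R'\delta\ne0$ almost surely, and $P(\delta^\perp\setminus S)=0$ almost surely by Fubini's theorem. □

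**Lemma A.3.** *If $\int e^2dG<\infty$, then $N_G$ is left-continuous on $(0,\lambda_\circ]$.*

*Proof.* Let $\lambda_k\uparrow\lambda$, and choose $d_k$ with $V_G(\mathbb R^p,d_k,\lambda_k)\le N_G(\lambda_k)+1/k$. Pass to a subsequence with limit $(S,b)$. Then $\psi_t(e-x'd_k)\to\mathbb I\{x\in S\}\psi_t(e-x'b)$ pointwise. By (6) and bounded convergence, $\lim_kN_G(\lambda_k)\ge V_G(S,b,\lambda)\ge N_G(\lambda)$. Monotonicity gives the reverse inequality. □

**Regular sequences.** The following device reduces our arguments to deterministic ones. Suppose Assumptions 1, 2 hold, and let events $A_n$ have probability at least $\eta>0$ along a subsequence. An $o_p(1)$ variable is bounded by a deterministic null sequence with probability tending to one. An $O_p(1)$ variable is bounded by a constant outside an event of arbitrarily small probability.

For each large $n$ in the subsequence we can therefore select one sample in $A_n$ so that the convergences in Assumptions 1, 2 hold deterministically and $h_\circ^{-1}\sum_{\zeta_\circ}\varepsilon_i^2\le C$ for a constant $C$. Finitely many other $o_p(1)$ or $O_p(1)$ statements can be included in the same way.

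The selected $\hat G_n$ are tight. Along a further subsequence they converge weakly to some $G$. This $G$ belongs to the closed set $\mathcal G$ and has $\int e^2dG\le C$. We call the selected samples a *regular sequence* with limit $G$.

**Lemma A.4.** *Take a regular sequence with limit $G$, a subspace $S$, a vector $b$, and integers $k_n$ with $k_n/n\to m<\lambda_\circ P_{good}(S)$. Sum the $k_n$ smallest values of $(\varepsilon_i-x_i'b)^2$ among good observations with $x_i\in S$, the sum being zero if $k_n\le0$. This sum divided by $n$ converges to $V_G(S,b,m)$.*

*Proof.* The case $m<0$ is trivial. Otherwise $P_{good}(S)>0$. The set $S\times\mathbb R$ is closed, and its $\hat G_n$-mass converges to its $G$-mass by stabilisation. By the portmanteau theorem, the conditional laws given $x\in S$ converge weakly. So do the conditional laws of $(e-x'b)^2$. Their quantile functions converge almost everywhere and are uniformly bounded on $(0,u]$ for each $u<1$. Integrating them up to a level that tends to $m/\{\lambda_\circ P_{good}(S)\}<1$ gives the claim. □

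**Lemma A.5.** *Take a regular sequence with limit $G$. Let $h/n\to\lambda$, and let $d_n$ have limit $(S,b)$. Define the fitted share of outliers by*

$$
\omega=\sup_{t>0}\ \limsup_n\ n^{-1}\big|\{j\notin\zeta_\circ:(\varepsilon_j-x_j'd_n)^2\le t\}\big| .
$$

*Then $\liminf_nL_h(d_n)\ge V_G(S,b,\lambda-\omega)$. Moreover $\omega\le\alpha$, and under (B) $\omega\le\alpha\{1-P_{out}(S)\}$.*

*Proof.* Fix $t$ and split the average in (7) into three parts.

*Outliers.* These contribute at most $t\omega+o(1)$.

*Good observations outside $S$.* A non-zero term requires $|\varepsilon_i|>K$ or $|x_i'd_n|\le K+\sqrt t$. The share of the first kind is at most $C/K^2$. By stabilisation, the share of the second kind is

$$
\lambda_\circ P_{good}\big(\{|x'd_n|\le K+\sqrt t\}\setminus S\big)+o(1),
$$

which tends to zero by bounded convergence. As $K$ is arbitrary, this part vanishes.

*Good observations in $S$.* Replacing $d_n$ by $b$ changes the $i$-th term by at most $\min\{t,\,2\sqrt t\,|x_i|\,|\mathrm{proj}_S(d_n)-b|\}$. The average change vanishes by tightness. The function $\mathbb I\{x\in S\}\psi_t(e-x'b)$ is bounded and upper semicontinuous. So the upper limit of this part is at most $\lambda_\circ\int_{x\in S}\psi_t(e-x'b)\,dG$.

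Insert these bounds in (7), take the supremum over $t$, and use (6). This proves the first claim.

Clearly $\omega\le\alpha$. Under (B), for fixed $K,t$ and large $n$, every outlier with $|x_j'd_n|\le K$ has a squared residual above $t$. Stabilisation and Fatou's lemma then give

$$
\omega\le\alpha\limsup_nP_{out}(|x'd_n|>K)\le\alpha\{1-P_{out}(S)+P_{out}(|x'b|\ge K)\}.
$$

Let $K\to\infty$. □

### A.2 Proof of Theorem 1

Suppose the conclusion fails. Then $P(\Delta^R_{n_k}>k)\ge\eta$ for some $\eta>0$ and $n_k\uparrow\infty$. Select a regular sequence in these events, with limit $G$. It has $h=h_n\in[\underline h,h_\circ]$ and $d_n\in\mathcal D_h$ with $|R'd_n|\to\infty$. Along a subsequence, $h/n\to\lambda\in[\underline\lambda,\lambda_\circ]$ and $d_n$ has a limit $(S,b)$.

Lemma A.2 gives $\delta\in\mathcal H_R$ with $S\subseteq\delta^\perp$ and, under (B), $P_{out}(S)=p_{out,\delta}$. In both cases the fitted share is at most $\omega_\delta$. By Lemma A.5 and monotonicity,

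$$
\liminf_nL_h(d_n)\ge E_G(\delta,\lambda)>N_G(\lambda). \tag{8}
$$

If $\lambda<\lambda_\circ$, Lemma A.4 gives $\limsup_nL_h(d_n)\le\limsup_nL_h(d)\le V_G(\mathbb R^p,d,\lambda)$ for every fixed $d$. Taking the infimum over $d$ contradicts (8).

Now let $\lambda=\lambda_\circ$. If any weight $w$ were feasible for the escape loss, then $w\le1$ would give

$$
E_G(\delta,\lambda_\circ)\le\inf_d\lambda_\circ\int(e-x'd)^2dG=N_G(\lambda_\circ).
$$

So (2) forces $E_G(\delta,\lambda_\circ)=\infty$. Then (8) contradicts $L_h(d_n)\le L_h(0)\le C$. □

### A.3 Proof of Theorem 2

*1. Choice of $\lambda'$.* Assumption 1 implies $\int e^2dG<\infty$. Choose $b_*$ with $V_G(\delta^\perp,b_*,\lambda-\omega_\delta)<N_G(\lambda)$. The left side is finite, so $\lambda-\omega_\delta\le\lambda_\circ p_{good,\delta}$. By Lemma A.3, every $\lambda'<\lambda$ close enough to $\lambda$ satisfies

$$
V_G(\delta^\perp,b_*,\lambda'-\omega_\delta)<N_G(\lambda'),\qquad\lambda'-\omega_\delta<\lambda_\circ p_{good,\delta}. \tag{9}
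$$

Put $h=\lfloor\lambda'n\rfloor$.

*2. Construction of the outliers.* Let $d_n^*=b_*+s_n\delta$. Here $s_n\ge n$ is chosen, given the regressors, so that $|x_j'd_n^*|\ge n$ for all outliers off $\delta^\perp$. Give these outliers the errors $\varepsilon_j=x_j'd_n^*$. Give the outliers on $\delta^\perp$ errors that are uniform on $[n,2n]$, independent of each other and of everything else. Then (B) holds.

Each uniform error falls in a given interval of length $2\sqrt n$ with probability at most $2/\sqrt n$. Applying (5) conditionally on the regressors gives

$$
\sup_d\ n^{-1}\big|\{j\notin\zeta_\circ:x_j'\delta=0,\ |\varepsilon_j-x_j'd|\le\sqrt n\}\big|=o_p(1). \tag{10}
$$

*3. Upper bound.* Suppose the conclusion fails. Then there is a regular sequence, along which the left side of (10) vanishes, with $d_n\in\mathcal D_h$ and $R'd_n$ bounded. The fit $d_n^*$ gives zero residuals to $n\omega_\delta+o(n)$ outliers and agrees with $b_*$ on $\delta^\perp$. By Lemma A.4 and (9),

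$$
\limsup_nL_h(d_n)\le\limsup_nL_h(d_n^*)<N_G(\lambda'). \tag{11}
$$

*4. Lower bound.* Pass to a subsequence along which $d_n$ has a limit $(S,b)$ and $d_n-d_n^*$ has a limit with subspace $W$. Outliers off $\delta^\perp$ have residuals $x_j'(d_n^*-d_n)$. By (10), stabilisation and Fatou's lemma, the fitted share of $d_n$ satisfies

$$
\omega\le\alpha P_{out}(W\setminus\delta^\perp). \tag{12}
$$

As $|R'(d_n-d_n^*)|\to\infty$, Lemma A.2 shows that $W\subseteq\gamma^\perp$ for some $\gamma\in\mathcal H_R$. In case (b), this gives $\omega=0$. In case (a), $d_n$ is bounded, so $S=\mathbb R^p$, and $\omega=0$ by Lemma A.5. In both cases that lemma gives $\liminf_nL_h(d_n)\ge V_G(S,\lambda')\ge N_G(\lambda')$, contradicting (11). □

### A.4 Proof of Proposition 3.1

Define $M(t,a)=\int\psi_t(e-a)\,dF$ and $M^*(t)=\sup_aM(t,a)$. For $t>0$, let $I_t$ be the set of maximisers of $M(t,\cdot)$.

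**Lemma A.6.** *Let $F$ have finite variance and a unimodal density.*

*(i) $T$ is strictly convex on $[0,1]$ and positive on $(0,1]$.*

*(ii) $T(u)=\sup_{t\ge0}\{tu-M^*(t)\}$ for all real $u$. For $0<u<1$ the supremum is attained at some $t>0$.*

*(iii) $T(\theta u)\le\theta^3T(u)$ for $\theta,u\in(0,1]$.*

*(iv) $I_t$ is a non-empty compact interval. It is a single point unless $f$ equals a positive constant on some interval.*

*Proof.* By translation, take the mode to be zero. Write $c=\sqrt t$, and call $[a-c,a+c]$ the window at $a$.

*1. All maximising windows have the same mass.* The function $M(t,\cdot)$ is continuous, is not identically zero, and vanishes at infinity. The convolution of a log-concave density with a unimodal law is unimodal (Ibragimov, 1956). Since $\psi_t$ is log-concave, $I_t$ is a non-empty compact interval. It meets $[-c,c]$, because $M(t,a)$ does not increase as $a$ moves away from that interval.

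Suppose $I_t$ has an interior. The derivative $\partial_aM=2\int_{a-c}^{a+c}(e-a)f(e)\,de$ is locally absolutely continuous and vanishes on $I_t$. Differentiating once more, we find that almost every $a\in I_t$ satisfies

$$
\int_{a-c}^{a+c}(e-a)f(e)\,de=0,\qquad f(a-c)+f(a+c)=2\bar f,
$$

where $\bar f>0$ is the average of $f$ over the window. So the interval $\{f\ge\bar f\}$ contains an endpoint of the window. There is then a point $z$ such that $(e-z)\{f(e)-\bar f\}$ does not change sign on the window. Its integral over the window is zero, because $f-\bar f$ is orthogonal to both $1$ and $e-a$ there. Thus $f=\bar f$ almost everywhere on the window.

As $f$ is piecewise monotone, this proves (iv). Overlapping windows of this kind share the same $\bar f$. By continuity, $F[a-c,a+c]$ therefore takes a single value $u(t)$ on $I_t$. The same is trivially true if $I_t$ is a point.

*2. Every mass in $(0,1)$ occurs.* Let $t_k\to t>0$ and pick $a_k\in I_{t_k}$ with $|a_k|\le\sqrt{t_k}$. By joint continuity of $M$, all limit points of $a_k$ lie in $I_t$. Hence $u(t_k)\to u(t)$. Also, $u(t)\to0$ as $t\to0$, and $u(t)\ge M(t,0)/t\to1$ as $t\to\infty$. The intermediate value theorem gives the claim.

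*3. Supporting lines.* For $0<v\le1$, the infimum defining $T(v)$ is attained. Indeed, by Lemma A.1 the infimum over $w$ is attained and is lower semicontinuous in $a$, and it diverges as $|a|\to\infty$. Since $F$ has no atoms, it follows that $T(v)>0$.

For any $t>0$ and any $(a,w)$ feasible for $T(v)$,

$$
\int w(e-a)^2dF\ \ge\ t\int w\,dF-M(t,a)\ \ge\ tv-M^*(t).
$$

Equality holds throughout exactly when $a\in I_t$, $w$ is almost surely the indicator of its window, and $v=u(t)$. By step 2, $T$ thus has a supporting line at each point of $(0,1)$, and on $[0,1]$ this line touches $T$ only at that point. This proves (i), and also (ii) for $0<u<1$.

For $u\le0$ and $u>1$, (ii) follows from $0\le M^*(t)\le t$. For $u=1$, the display gives "$\ge$". The reverse inequality follows from left-continuity of $T$, which is Lemma A.3 with $x\equiv1$ and $\lambda_\circ=1$.

*4. Contraction towards the mode.* Let $(a,w)$ be feasible for $T(u)$. Put $w_\theta(e)=w(e/\theta)f(e/\theta)/f(e)$ for $e\neq0$, with $0/0=0$. Unimodality gives $0\le w_\theta\le1$. A change of variables yields

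$$
\int w_\theta\,dF=\theta\int w\,dF,\qquad\int w_\theta(e)(e-\theta a)^2dF=\theta^3\int w(e)(e-a)^2dF .
$$

This proves (iii). □

*Proof of Proposition 3.1.* If $\pi=0$, then $\Lambda=\min(\lambda_\circ,\omega)$ and all claims are immediate. Let $\pi>0$, and write $u=\lambda/\lambda_\circ$ and $v=(\lambda-\omega)/(\lambda_\circ\pi)$.

For existence and uniqueness it suffices to show that $D(\lambda_1)\ge0$ implies $D(\lambda_2)>0$ whenever $\lambda_1<\lambda_2\le\lambda_\circ$. This is clear if $v_2>1$. Otherwise, $T(v_1)\ge T(u_1)/\pi>T(u_1)$ gives $v_1>u_1$. Since $v_2-v_1=(u_2-u_1)/\pi$, also $v_2>u_2$. By strict convexity,

$$
\frac{D(\lambda_2)-D(\lambda_1)}{u_2-u_1}=\frac{T(v_2)-T(v_1)}{v_2-v_1}-\frac{T(u_2)-T(u_1)}{u_2-u_1}>0 .
$$

We turn to (3). If $\lambda>\lambda_\circ\pi+\omega$, then $v>1$ and $D(\lambda)=\infty$. The inequality $\lambda>\omega/(1-\pi^{2/3})$ is equivalent to $u<\pi^{1/3}v$. When it holds and $v\le1$, Lemma A.6(iii) gives $T(u)\le(u/v)^3T(v)<\pi T(v)$. This proves (3).

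For uniform $F$, $T(u)$ is proportional to $u^3$ on $[0,1]$. If $\lambda$ is below the minimum in (3), then $v<1$ and $\pi^{1/3}v<u$, so $D(\lambda)<0$. Hence (3) is an equality. □

### A.5 Proof of Theorem 3

Let $G=P_{good}\otimes F$. Assumption 1(i) follows from the law of large numbers. Assumption 1(iii) holds with $\mathcal G=\{G\}$: apply Chebyshev's inequality, conditionally on the regressors, to averages of bounded Lipschitz functions.

Write $g=\lambda_\circ P_{good}(S)$. With the earlier convention when $g=0$, we have

$$
V_G(S,m)=\sup_{t\ge0}\{tm-gM^*(t)\}=g\,T(m/g). \tag{13}
$$

The second equality is Lemma A.6(ii). In the first, "$\ge$" follows from (6) and independence. For "$\le$", use a constant fit $x'd\equiv a$ and a weight that depends on $e$ only within $S$. An intercept makes every $a$ available. Under symmetry, $0\in I_t$ for all $t>0$, so $d=0$ gives equality in (6).

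Thus $E_G(\delta,\lambda)-N_G(\lambda)=\lambda_\circ D(\lambda)$ with $(\pi,\omega)=(p_{good,\delta},\omega_\delta)$. Part (i), and cases (a), (b) of part (ii), now follow from Theorems 1, 2 and Proposition 3.1.

**Part (ii), case (c).** Write $P=P_{good}=P_{out}$. By strict concavity of $\pi^{2/3}$,

$$
(1-\pi)/(1-\pi^{2/3})<3/2\qquad\text{for }0\le\pi<1. \tag{14}
$$

*1. The supremum $\bar\pi=\sup_{\delta\in\mathcal H_R}P(\delta^\perp)$ is attained.* Take a maximising sequence $\delta_k$, scaled so that $|R'\delta_k|=k$, and pass to a subsequence with limit $(S,b)$. Each $x\notin S$ eventually lies outside $\delta_k^\perp$, so $\bar\pi\le P(S)$. By Lemma A.2, $S\subseteq\delta^\perp$ for some $\delta\in\mathcal H_R$. In particular, $\bar\pi<1$.

*2. Choice of direction and level.* By hypothesis, $\Lambda_0=\Lambda_F\{\pi_0,\alpha(1-\pi_0)\}>\underline\lambda$ for some $\pi_0\le\bar\pi$. By (3), this requires $\alpha>0$. For $\lambda<\alpha$ we have $\lambda-\alpha(1-\pi_0)<\lambda\pi_0$, so that $D(\lambda)<0$. Hence $\Lambda_0\ge\alpha$, and we can fix $\lambda$ with $\max(\underline\lambda,3\alpha/4)<\lambda<\Lambda_0$. The function

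$$
\phi(\pi)=\sup_{t\ge0}\big[t\{\lambda-\alpha(1-\pi)\}-\lambda_\circ\pi M^*(t)\big]
$$

is convex, and $\phi(\pi_0)<N_G(\lambda)=\phi(1)$. So $\phi(\bar\pi)<N_G(\lambda)$. In other words, $E_G(\delta,\lambda)<N_G(\lambda)$ for a direction $\delta$ attaining $\bar\pi$.

*3. Fits with bounded $R'd$ capture few outliers.* Follow the proof of Theorem 2 with this $\delta$ and with $\lambda'>\max(\underline\lambda,3\alpha/4)$. It yields (11), (12), and $W\subseteq\gamma^\perp$ for some $\gamma\in\mathcal H_R$, none of which used (a) or (b). By maximality, $P(W)\le P(\delta^\perp)$, so $P(W\setminus\delta^\perp)\le P(\delta^\perp\setminus W)$.

The sequences $x'd_n$, $x'd_n^*$ and $x'(d_n-d_n^*)$ are bounded exactly on $S$, $\delta^\perp$ and $W$, respectively. If two of them are bounded, so is the third. The disjoint sets $W\setminus\delta^\perp$ and $\delta^\perp\setminus W$ therefore both lie outside $S$. With (12) we get

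$$
\omega\le\alpha\{1-P(S)\}/2 .
$$

If $P(S)=1$, then $\omega=0$. Otherwise (3) and (14) give $\Lambda_F\{P(S),\omega\}\le3\alpha/4<\lambda'$. In either case, (13) shows that $V_G(S,\lambda'-\omega)\ge N_G(\lambda')$. Lemma A.5 now contradicts (11).

**Part (iii).** If the claim fails, part (i) provides a regular sequence with $h/n\to\lambda\in[\underline\lambda,\lambda_\circ]$ and $d_n\in\mathcal D_h$, where $d_n\to b$ and one of the relevant coordinates of $b$ is non-zero. Let $\mu$ be the mean of $F$. We may also require $h_\circ^{-1}\sum_{\zeta_\circ}(\varepsilon_i-\mu)^2\to T(1)$. Comparison with constant fits gives

$$
\limsup_n\min_dL_h(d)\le\lambda_\circ T(\lambda/\lambda_\circ). \tag{15}
$$

For $\lambda<\lambda_\circ$ this is Lemma A.4, and for $\lambda=\lambda_\circ$ it follows from the limit just imposed. Here $S=\mathbb R^p$, so the fitted share is zero. Lemma A.5 gives $V_G(\mathbb R^p,b,\lambda)\le\lambda_\circ T(\lambda/\lambda_\circ)$.

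If $\lambda=\lambda_\circ$, this forces $x'b=\mu$ almost surely under $P_{good}$. If $\lambda<\lambda_\circ$, take $t>0$ attaining the supremum in Lemma A.6(ii) at $u=\lambda/\lambda_\circ$. By (6), $\int M(t,x'b)\,dP_{good}\ge M^*(t)$. So $x'b$ almost surely equals the single point of $I_t$.

In both cases $x'b$ is almost surely constant, and the constant is zero under symmetry. No hyperplane $\delta^\perp$ has probability one. Hence only the intercept coordinate of $b$ can be non-zero, and $b=0$ under symmetry. This is a contradiction. □

### A.6 Proof of Theorem 4

Apply (5), conditionally on the good regressors, to slabs in $\mathbb R^{p+1}$. Since $\psi_t(r)=\int_0^t\mathbb I\{r^2\le z\}\,dz$, we obtain

$$
\sup_{d,\ t>0}\ \frac1{nt}\Big|\sum_{i\in\zeta_\circ}\{\psi_t(\varepsilon_i-x_i'd)-M(t,x_i'd)\}\Big|=O_p\big(\sqrt{p/n}\big)=o_p(1). \tag{16}
$$

Suppose $P(\Delta_{n_k}^R>k)\ge\eta>0$ along a subsequence. Choose $a>0$ with $\limsup_nP\{\Pi_n(a)>\pi\}<\eta/2$. As in Section A.1, select samples with the following properties:

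- $\Pi_n(a)\le\pi$, and the left side of (16) vanishes.
- The empirical law of the good errors converges weakly to $F$, together with its first two moments.
- There are $d_n\in\mathcal D_h$ with $|R'd_n|\to\infty$ and $h/n\to\lambda\in[\underline\lambda,\lambda_\circ]$.

At most $\pi h_\circ$ good observations have $|x_i'd_n|\le a|R'd_n|$. Since $M(t,\cdot)$ vanishes at infinity,

$$
n^{-1}\sum_{i\in\zeta_\circ}M(t,x_i'd_n)\le\lambda_\circ\pi M^*(t)+o(1).
$$

The outliers contribute at most $t\alpha+o(1)$ to the average in (7). Therefore

$$
\liminf_nL_h(d_n)\ge\sup_{t\ge0}\{t(\lambda-\alpha)-\lambda_\circ\pi M^*(t)\}=\lambda_\circ\pi T\Big(\frac{\lambda-\alpha}{\lambda_\circ\pi}\Big)>\lambda_\circ T\Big(\frac\lambda{\lambda_\circ}\Big),
$$

where the last step uses $\lambda>\Lambda_F(\pi,\alpha)$. The bound (15) uses only constant fits and the good errors, so it still holds. This is a contradiction. □

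### A.7 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\alpha=0$, then every $\Lambda_\delta$ is zero. Otherwise (3), (4) and (14) give $\Lambda_\delta<3\kappa\alpha/2\le\underline\lambda$. In both cases Theorem 3(i) applies.

For the converse, take $x=(1,z)'$ with $z$ binary, $P_{good}(z=1)=q$ and $P_{out}(z=1)=\kappa q$, where $0<q<1/\kappa$. Let $F$ be uniform. Then $P_{out}\le\kappa P_{good}$, so (4) holds. By Proposition 3.1, the hyperplane $z=0$ has threshold

$$
\min\Big\{\lambda_\circ,\ \lambda_\circ(1-q)+\alpha\kappa q,\ \frac{\alpha\kappa q}{1-(1-q)^{2/3}}\Big\},
$$

which tends to $\min(\lambda_\circ,3\kappa\alpha/2)$ as $q\to0$. Apply Theorem 3(ii) with a small fixed $q$. □

*Corollary 2.* Step 1 in the proof of Theorem 3(ii) shows that $\bar\pi=\sup_{\mathcal H_R}p_{good,\delta}$ is attained, so $\bar\pi<1$. Stabilisation gives $\hat p\ge\lambda_\circ\bar\pi-o_p(1)$. Since $1-\bar\alpha\le\lambda_\circ$, also $\hat\pi\ge\bar\pi-o_p(1)$. With probability tending to one, $\hat\lambda$ then exceeds

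$$
\lambda_1=\min\{\lambda_\circ\bar\pi+\alpha,\ \alpha/(1-\bar\pi^{2/3})\}+\eta/2 .
$$

If $\lambda_1>\lambda_\circ$, the range of $h$ is empty with probability tending to one. Otherwise (3) shows that Theorem 3(i) applies under (A) with $\underline\lambda=\lambda_1$. □

## References

Atkinson, A. C. and Riani, M. (2000). *Robust Diagnostic Regression Analysis*. Springer, New York.

Berenguer-Rico, V. and Nielsen, B. (2025). Least trimmed squares: Nuisance parameter free asymptotics. *Econometric Theory*, pages 1–39.

Berrendero, J. R. and Zamar, R. H. (2001). Maximum bias curves for robust regression with non-elliptical regressors. *Annals of Statistics*, 29(1):224–251.

Bonjour, D., Cherkas, L. F., Haskel, J. E., Hawkes, D. D., and Spector, T. D. (2003). Returns to education: Evidence from UK twins. *American Economic Review*, 93(5):1799–1812.

Hao, O. and Nielsen, B. (2026). Robustness properties of least trimmed squares with categorical covariates. Economics Discussion Paper 2026-W01, Nuffield College.

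Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Annals of Statistics*, 12(1):119–126.

Ibragimov, I. A. (1956). On the composition of unimodal distributions. *Theory of Probability and Its Applications*, 1(2):255–260.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989). Min-max bias robust regression. *Annals of Statistics*, 17(4):1608–1630.

Mili, L. and Coakley, C. W. (1996). Robust estimation in structured linear regression. *Annals of Statistics*, 24(6):2593–2607.

Müller, C. H. (1995). Breakdown points for designed experiments. *Journal of Statistical Planning and Inference*, 45(3):413–427.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*, 2(3):21–41.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association*, 79(388):871–880.

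Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
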